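# A Short Proof of the Optimal Blocking Strategies for Beyond Visual Range Tactics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the attack stage of the Beyond Visual Range game of Garcia, Casbeer, Tran, and Pachter, an aircraft approaches an asset guarded by one or two faster interceptors with a common positive firing range. All players have simple motion in the plane. A short proof of the optimal state-feedback strategies is given throughout the winning region of the interceptors. One consequence of the triangle inequality, applied forward in time for the attacker and backward in time for the interceptors, yields the saddle point. The same estimate shows that the optimal paths are straight, and the quartic and sixth-order equations for the aimpoint follow in a few lines. The verification needs no co-states, multipliers, or Hamilton–Jacobi–Isaacs theory.

## I. Introduction

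A guidance law for defending an asset should keep its guarantee whatever the adversary does. Differential game theory expresses this requirement as a saddle point in state-feedback strategies. For players with simple motion, Isaacs [2] proposed a geometric rule: everyone heads for the point of the attacker's dominance region that is nearest to the asset.

Garcia, Casbeer, Tran, and Pachter [1] applied this rule to Beyond Visual Range (BVR) combat. Their main result is the cooperative blocking strategy [1, Theorem 2]. It rests on their Theorem 1, on straight paths, and is completed by their Theorem 3, on a single interceptor. They obtain constant headings from the co-state equations and then optimize over Cartesian ovals. This identifies the strategies, but does not test them against an opponent who turns. Such a test is delicate, since the aimpoint moves and need not be a locally Lipschitz function of the state [10].

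Several justifications of the geometric solution are known. Pursuers who observe the evader's velocity can confine it to its initial dominance region [3], [4]. For point capture, state feedback achieves this up to an arbitrarily small error [5]. Those strategies differ from the ones in [1]. Yan et al. proved that the region is strictly convex [6], and computed the rate of change of its distance to the target from Karush–Kuhn–Tucker multipliers and the velocity of the aimpoint [7]. The papers [8], [9] verify the Hamilton–Jacobi–Isaacs equation. The closest work is that of Ivanov and Koshkin [10]. They prove the pursuers' guarantee for a sampled version of Isaacs' rule, using Apollonius balls, tangent half-spaces, and a separation argument. Most of these papers treat more general games than the one considered here.

This paper proves all three attack-stage theorems of [1] from one estimate, Lemma 1. The aimpoint is held fixed while the state varies, so it is never differentiated. The verification uses no tangents to the ovals and does not ask which ovals pass through the aimpoint. One computation therefore serves both teams and covers individual and simultaneous blocking alike.

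The ingredients have precedents. Moving toward a strictly feasible point to obtain an error bound is Robinson's device [11], and freezing an optimizer is the usual envelope argument [12]. The proof of convexity by squaring appears in [4], which also combines a local error bound with Gronwall's inequality for a different strategy. The elimination leading to the quartic is that of [1].

Section II recalls the conflict. Section III states the results, Section IV gives an example, and Section V concludes. The proofs are in Appendix A. Appendix B contains two complements.

## II. The BVR Conflict

The blue leader, located at $B$, wants to come within range $\rho_s>0$ of a stationary asset at $S$. These are $B_L$ and $R_s$ in [1]. A red interceptor at $R_i$ *blocks* the leader when $|B-R_i|=\rho$, where $\rho>0$. The index $i$ ranges over $\{1,2\}$, or over $\{1\}$ in the one-on-one game. The retreat that follows a block is a separate game in [1] and is not considered here.

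## III. The Attack Stage

### A. Problem Formulation

The state is $\mathbf x=(B,R_1,R_2)$ and the dynamics are

$$\dot B=v,\qquad \dot R_i=\beta w_i,\qquad \beta>1,$$

where the headings $v,w_i$ are unit vectors, measurable in time. All states considered satisfy $|B-R_i|\ge\rho$ and $|B-S|\ge\rho_s$. A play starts at a state $\mathbf x_0$ where these inequalities are strict. It ends at the first time $t_f$, if any, at which one becomes an equality. Blue minimizes and red maximizes

$$J=|B(t_f)-S|.$$

For $z\in\mathbb R^2$ define

$$g_i(z,\mathbf x)=\frac{\rho+\beta|z-B|-|z-R_i|}{\beta-1}. \tag{1}$$

The set $D_i=\{z:g_i\le0\}$ is bounded by a Cartesian oval. The dominance region $D(\mathbf x)=\bigcap_iD_i$ contains $B$. The function $g_i$ has the sign of

$$(\rho+\beta|z-B|)^2-|z-R_i|^2=(\beta^2-1)|z-B|^2+2\beta\rho|z-B|+(\text{affine in }z), \tag{2}$$

which is strictly convex and tends to infinity with $|z|$. Hence $D(\mathbf x)$ is compact and convex. The *aimpoint* $I(\mathbf x)$ is its unique point nearest to $S$, and we put

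$$V(\mathbf x)=|I(\mathbf x)-S|.$$

If $R_i$ blocks the leader, the triangle inequality gives $g_i\ge|z-B|$, so $D=\{B\}$. If no interceptor does, $B$ is interior to $D$. Thus

$$I=B\ \text{ and }\ V=|B-S|\ \text{ at a block},\qquad V<|B-S|\ \text{ otherwise}. \tag{3}$$

Write $I_0=I(\mathbf x_0)$ and $V_0=V(\mathbf x_0)$. Suppose that the leader flies straight to $I_0$. Until it arrives, convexity of (2) gives $g_i(B(t),\mathbf x_0)<0$, and so

$$|B(t)-R_i(t)|\ge|B(t)-R_i(0)|-\beta t>\rho .$$

Blue therefore wins if $V_0<\rho_s$. Consequently, the assumption $V_0\ge\rho_s$ covers the whole red winning region $\mathcal R_R$ of [1], however ties are assigned.

### B. Cooperative Strategies in the Attack Stage

Consider the state-feedback headings

$$v^*=\frac{I-B}{|I-B|},\qquad w_i^*=\frac{I-R_i}{|I-R_i|}. \tag{4}$$

They are defined before termination, by (3) and because $|I-R_i|\ge\rho$. A team *follows* (4) in a play if it uses these headings at almost every time. The opponent's headings may come from any strategy.

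**Theorem 1 (Saddle point and straight paths).** *Consider the attack stage with one or two interceptors, and assume $V_0\ge\rho_s$.*

*(a) If red follows (4), then $|B(t)-S|\ge V_0$ throughout, and the play can end only in a block.*

*(b) If blue follows (4) and the play ends, then $J\le V_0$.*

*(c) There is exactly one play in which both teams follow (4). Every player holds a constant heading toward $I_0$. The leader is blocked at $I_0$, by exactly those $R_i$ with $g_i(I_0,\mathbf x_0)=0$.*

*(d) If one team follows (4) and the play ends in a block with $J=V_0$, then the leader and every blocking interceptor move as in (c).*

*In particular, (4) is a saddle point and the Value of the game is $V_0$.*

*Proof.* See Appendix A.

As in [1], the payoff is defined for plays that end. This loses nothing: Appendix B shows that either team forces termination by following (4).

It remains to compute $I$. Use the relative frame

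$$B=(0,0),\quad R_1=(a,0),\quad R_2=(x_2',y_2'),\quad S=d_s(c_\phi,s_\phi),$$

where $a>\rho$ is the $x_1'$ of [1], $d_s=|S-B|$, $c_\phi=\cos\phi$, and $s_\phi=\sin\phi$. Set

$$b=1-\beta^2,\qquad \eta=\rho^2-a^2,\qquad P(r)=br^2-2\beta\rho r-\eta .$$

For $z=(x,y)$ and $r=|z|$, the function (2) with $i=1$ equals $2ax-P(r)$. The first oval is therefore

$$2ax=P(r). \tag{5}$$

If $y_2'\ne0$, the perpendicular bisector of $R_1R_2$ is $y=mx+n$, where

$$m=\frac{a-x_2'}{y_2'},\qquad n=\frac{x_2'^2+y_2'^2-a^2}{2y_2'}.$$

**Theorem 2 (Cooperative blocking strategy).** *Assume that $V\ge\rho_s$, that optimal play ends in a simultaneous block, and that $y_2'\ne0$. Put $q(x)=x^2+(mx+n)^2$. The quartic*

$$\big(b\,q(x)-2ax-\eta\big)^2-4\beta^2\rho^2q(x)=0 \tag{6}$$

*has one or two real roots for which $(x,mx+n)$ lies on the oval $g_1=0$. Let $x^*$ be the one whose point is nearest to $S$. The optimal headings are (4) with $I=(x^*,mx^*+n)$.*

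*Proof.* See Appendix A.

These are the hypotheses of [1], where simultaneous blocking is assumed and $y_2'\neq0$ is needed to define $m$ and $n$.

For the one-on-one game, put $\ell=a/d_s$ and $p(r)=br-\beta\rho$. Let $\zeta=1$ if $s_\phi\ge0$ and $\zeta=-1$ otherwise, and define

$$z(r)=\frac1{2a}\Big(P(r),\ \zeta\sqrt{4a^2r^2-P(r)^2}\Big),\qquad \frac{a-\rho}{\beta+1}\le r\le\frac{a-\rho}{\beta-1}. \tag{7}$$

**Theorem 3 (Individual blocking strategy).** *Consider the game with $R_1$ alone and assume $V\ge\rho_s$. The optimal headings are (4) with $I=z(r^*)$. Here $r^*$ is the root, in the interval (7), of the sixth-order equation*

$$s_\phi^2\,(pP-2a^2r)^2-(c_\phi p-\ell r)^2(4a^2r^2-P^2)=0 \tag{8}$$

*that minimizes*

$$|z(r)-S|^2=d_s^2+r^2-\frac{d_s}{a}\Big(c_\phi P+|s_\phi|\sqrt{4a^2r^2-P^2}\Big).$$

*Proof.* See Appendix A.

Equations (6) and (8) are the polynomials of [1] before expansion; see Appendix B. The cost in [1] is printed with $s_\phi$ in place of $|s_\phi|$, which corresponds to orienting the frame so that $s_\phi\ge0$.

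*Choosing between the two strategies.* Let $I_i$ be the point of $D_i$ nearest to $S$. If some $I_i$ lies in $D$, then $I=I_i$, and Theorem 3 computes it. Otherwise the block is simultaneous. Indeed, suppose that $g_2(I,\mathbf x)<0$, say. Then $I$ minimizes the distance to $S$ locally, hence globally, on the convex set $D_1$, and so $I_1=I\in D$.

## IV. Example

Take $\beta=5/4$, $\rho=1$, and $\rho_s=15/4$. In the fixed frame let $B=(0,0)$, $R_1=(4,6)$, $R_2=(4,-6)$, and $S=(8,0)$.

The point $(5,-2)$ lies in $D_1$, since $1+\frac54\sqrt{29}<\sqrt{65}$. Its distance to $S$ is $\sqrt{13}<\rho_s$. Thus $R_1$ alone loses, and by symmetry so does $R_2$.

With both interceptors, symmetry and uniqueness place $I$ on the $x$-axis. For $x\ge0$, the condition $(x,0)\in D$ reads $(x-4)(3x+68)\le0$. Hence $I=(4,0)$ and $V=4>\rho_s$. By following (4), the pair keeps the leader at distance at least $4$ from the asset, whatever path it takes.

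## V. Conclusion

The attack-stage strategies of [1] were shown to form a saddle point, with straight optimal paths, throughout the red winning region. The argument rests on one observation. Because the interceptors are faster, moving a point toward the leader relaxes all the oval constraints at once, and at a known rate.

## Appendix A. Proofs for the Attack Stage

For two states $\mathbf x,\tilde{\mathbf x}$, the following quantity measures how much the constraints tighten at the frozen point $I(\mathbf x)$:

$$\Delta(\mathbf x,\tilde{\mathbf x})=\max_i\big[g_i(I(\mathbf x),\tilde{\mathbf x})-g_i(I(\mathbf x),\mathbf x)\big]_+ ,\qquad [u]_+=\max\{u,0\}.$$

**Lemma 1.** *For every point $z$ and every state $\mathbf x$,*

$$\operatorname{dist}(z,D(\mathbf x))\le\max_i\,[g_i(z,\mathbf x)]_+ . \tag{9}$$

*Consequently, with $\Delta=\Delta(\mathbf x,\tilde{\mathbf x})$ and with tildes denoting values at $\tilde{\mathbf x}$,*

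$$\tilde V\le V+\Delta, \tag{10}$$

$$|I-\tilde I|^2\le V^2-\tilde V^2+2\tilde V\Delta. \tag{11}$$

*Proof.* Move $z$ straight toward $B$. Per unit of length, $\beta|z-B|$ falls by $\beta$ and $|z-R_i|$ changes by at most $1$, so every $g_i$ falls by at least $1$. Since $B$ itself lies in $D$, this proves (9).

As $g_i(I,\mathbf x)\le0$, we have $g_i(I,\tilde{\mathbf x})\le\Delta$. By (9), some $z'\in D(\tilde{\mathbf x})$ satisfies $|z'-I|\le\Delta$, which gives (10). Since $\tilde I$ is the projection of $S$ on a convex set containing $z'$, we have $(z'-\tilde I)\cdot(S-\tilde I)\le0$. Therefore

$$|I-\tilde I|^2+\tilde V^2-V^2=2(I-\tilde I)\cdot(S-\tilde I)\le2(I-z')\cdot(S-\tilde I)\le2\tilde V\Delta.\qquad\square$$

By (1), $\Delta$ is at most a constant times $|\mathbf x-\tilde{\mathbf x}|$. So $V$ is Lipschitz by (10), and $I$ is continuous by (11). Against any measurable control or continuous feedback, (4) thus gives a bounded right-hand side that is continuous in the state and measurable in time. Plays then exist by Carathéodory's theorem. The arguments below apply to every such play.

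**Proof of Theorem 1.**

*Step 1: the saddle point.* Along a play, $\mathbf x(t)$ and $V(t)=V(\mathbf x(t))$ are Lipschitz, hence differentiable almost everywhere. Fix such a time $t$, and freeze $z=I(\mathbf x(t))$. By (1) and (4),

$$\delta_i:=\frac{d}{d\tau}\,g_i(z,\mathbf x(\tau))\Big|_{\tau=t}=\frac{\beta}{\beta-1}\,\big(w_i^*\cdot w_i-v^*\cdot v\big). \tag{12}$$

Now let $h\downarrow0$.

- If blue follows (4), then every $\delta_i\le0$, so $\Delta(\mathbf x(t),\mathbf x(t+h))=o(h)$. By (10), $V(t+h)\le V(t)+o(h)$. Thus $\dot V\le0$.
- If red follows (4), then every $\delta_i\ge0$, so $\Delta(\mathbf x(t),\mathbf x(t-h))=o(h)$. By (10), $V(t-h)\le V(t)+o(h)$. Thus $\dot V\ge0$.

In the first case, a block gives $J=V(t_f)\le V_0$ by (3), and any other ending gives $J=\rho_s\le V_0$. This is (b).

In the second case, $|B-S|\ge V\ge V_0$ throughout. An ending without a block would give $V(t_f)<\rho_s\le V_0$ by (3), which is impossible. This is (a).

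*Step 2: the aimpoint stays fixed.* In the situations (c) and (d), Step 1 and (3) show that $V(t)\equiv V_0$.

Moreover, blue follows (4) even when only red is assumed to. For if $v\ne v^*$ in (12), then every $\delta_i>0$. The region $D(\mathbf x(t-h))$ then contains a disc about $z$ of radius $\varepsilon h$, for some $\varepsilon>0$ and all small $h$. This gives $V(t-h)<V(t)$, a contradiction.

Fix $T<t_f$. On $[0,T]$ we have $|B-S|>V_0=|I_0-S|$ by (3), so $|I_0-B|$ has a positive lower bound. Let $e$ be the unit vector from $B(t)$ to $I_0$, and let $f(t)=|I(\mathbf x(t))-I_0|^2$. Then $|e-v^*|\le2\sqrt f/|I_0-B|$. Hence, for a constant $C$ and almost every $t\le T$,

$$\frac d{dt}\,g_i(I_0,\mathbf x(t))\le\frac{\beta}{\beta-1}(1-e\cdot v^*)=\frac{\beta\,|e-v^*|^2}{2(\beta-1)}\le Cf(t).$$

Integrating and applying (11) to $\mathbf x_0$ and $\mathbf x(t)$ gives

$$f(t)\le2V_0\,\Delta(\mathbf x_0,\mathbf x(t))\le2V_0C\int_0^tf(\tau)\,d\tau .$$

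By Gronwall's inequality, $f\equiv0$.

Every player who follows (4) therefore flies straight toward $I_0$. Since $B\ne I_0$ before termination, $t_f$ is finite. The play ends in a block, by (a) or by hypothesis. Then (3) and the continuity of $I$ give $B(t_f)=I_0$, so $t_f=|I_0-B(0)|$. Finally,

$$|I_0-R_i(t_f)|\ \ge\ |I_0-R_i(0)|-\beta t_f\ \ge\ \rho .$$

The first inequality is an equality exactly when $R_i$ flies straight toward $I_0$, and the second exactly when $g_i(I_0,\mathbf x_0)=0$. This proves (c) and (d). $\square$

**Proof of Theorem 2.** By Theorem 1(c), $g_1=g_2=0$ at $I$. The set $\{g_1=g_2\}$ is the bisector $y=mx+n$. On this line $g_1$ has at most two zeros, by strict convexity of (2). Each lies in $D$ and one of them is $I$, so $I$ is the one nearest to $S$. At these zeros $r^2=q(x)$, and (5) reads

$$b\,q(x)-2ax-\eta=2\beta\rho\sqrt{q(x)}.$$

Squaring gives (6). $\square$

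**Proof of Theorem 3.** The oval has a point of radius $r$ exactly when $|a-r|\le\rho+\beta r\le a+r$, which is the interval in (7). By (5), these points are $z(r)$ and its mirror image in the $x$-axis. Of the two, $z(r)$ is at least as near to $S$. Since $V>0$, the aimpoint lies on the oval. Hence $I=z(r^*)$, where $r^*$ minimizes $|z(r)-S|$ over the whole interval.

It remains to check that $r^*$ solves (8). At $z=I=(x,y)$, the vector $S-z$ is parallel to the normal $p\,z-(ar,0)$ of the curve (5). Setting their cross product to zero and dividing by $d_s$ gives

$$y\,(c_\phi p-\ell r)=s_\phi\,(px-ar).$$

Multiply by $2a$ and square. Substituting $2ax=P$ and $4a^2y^2=4a^2r^2-P^2$ gives (8). $\square$

## Appendix B. Complements

Nothing in this appendix is used in Appendix A.

**Termination.** The following fact is not claimed in [1]. It shows that no convention about infinite plays is needed.

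**Proposition 1.** *Assume $V_0\ge\rho_s$ and let $\kappa=(\beta-1)/(\beta+1)$. If either team follows (4), then $t_f\le|B(0)-S|/\kappa$.*

*Proof.* Let $\mu$ and $\nu$ be the unit vectors along $S-B$ and $S-I$, with $\nu=v^*$ if $I=S$. Since $S-B=V\nu+|I-B|v^*$, we have $\angle(v^*,\mu)\le\alpha:=\angle(v^*,\nu)$.

Suppose that blue follows (4). For small $h>0$, the proof of (9) gives $g_i(I-hv^*,\mathbf x)\le-h$. As $g_i$ is $1/\kappa$-Lipschitz in $z$, the point $I-hv^*+\kappa h\nu$ lies in $D$. If $I\neq S$, the projection inequality gives $\nu\cdot v^*\ge\kappa$. This is trivially true if $I=S$. Hence

$$\frac d{dt}|B-S|=-\mu\cdot v^*\le-\kappa .$$

Suppose that red follows (4), so that $V\ge V_0>0$. Fix a time as in Step 1 and let $\theta=\angle(v^*,v)$. Rotate $v^*$ away from $\nu$ through the angle $\min\{\theta,\pi-\alpha\}$, and call the result $u$. Then $v^*\cdot u\ge v^*\cdot v$. Also $\nu\cdot u\le\mu\cdot v$, because

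$$\angle(\nu,u)=\min\{\alpha+\theta,\pi\}\ge\angle(\mu,v).$$

For $z_h=I+h(\kappa\nu-u)$, a first-order expansion gives

$$
\begin{aligned}
(\beta-1)\,g_i(z_h,\mathbf x(t-h))&\le h\big[\beta v^*\cdot(v-u+\kappa\nu)-w_i^*\cdot(\beta w_i^*-u+\kappa\nu)\big]+o(h)\\
&\le h\,[\beta\kappa-\beta+1+\kappa]+o(h)=o(h).
\end{aligned}
$$

By (9),

$$V(t-h)\le|z_h-S|+o(h)=V(t)-h(\kappa-\nu\cdot u)+o(h).$$

Thus $\dot V\ge\kappa-\mu\cdot v=\kappa+\frac d{dt}|B-S|$. The nonnegative quantity $|B-S|-V$ therefore decreases at rate at least $\kappa$. $\square$

**The coefficients of [1].** With $M=1+m^2$, $K=bmn-a$, and $L=bn^2-\eta$, the left side of (6) is

$$b^2M^2x^4+4bMKx^3+4\big(K^2+\tfrac12bML-\beta^2\rho^2M\big)x^2+4\big(KL-2\beta^2\rho^2mn\big)x+L^2-4\beta^2\rho^2n^2 .$$

This is the quartic of [1, Theorem 2].

With $\gamma=\beta\rho$ and $\sigma=b^2-2b\ell c_\phi+\ell^2$, the left side of (8) is

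$$(P^2-4a^2r^2)\big(\sigma r^2+2\gamma(\ell c_\phi-b)r+\gamma^2\big)+4a^2s_\phi^2\big(b\gamma r^3+(a^2+b\eta-\gamma^2)r^2-\gamma\eta r\big).$$

Its coefficients $k_j$ of $r^j$ are those of [1, Theorem 3]:

$$
\begin{aligned}
k_6&=b^2\sigma,\\
k_5&=-2b\gamma(3b^2+2\ell^2-5b\ell c_\phi),\\
k_4&=\gamma^2(13b^2+4\ell^2-16b\ell c_\phi)-2(b\eta+2a^2)\sigma,\\
k_3&=4\gamma\big[\gamma^2(2\ell c_\phi-3b)+b\eta(2b-3\ell c_\phi)+\eta\ell^2+a^2\big(b(2+s_\phi^2)-2\ell c_\phi\big)\big],\\
k_2&=2\gamma^2\big[2\gamma^2-2a^2(1+s_\phi^2)+\eta(4\ell c_\phi-5b)\big]+\eta^2\sigma+4a^2s_\phi^2(a^2+b\eta),\\
k_1&=4\gamma\eta(\gamma^2-a^2s_\phi^2)+2\gamma\eta^2(\ell c_\phi-b),\\
k_0&=\gamma^2\eta^2 .
\end{aligned}
$$
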